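# Augmented Lagrangian methods for equilibrium problems with degenerate constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the proximal Augmented Lagrangian method of Iusem and Nasri for finite dimensional equilibrium problems with convex inequality constraints, when Lagrange multipliers need not exist. We assume that the diagonal subdifferential of the bifunction is monotone and that the solution set is non-empty and bounded. Call a constraint degenerate if it vanishes on the whole feasible set. We prove that, with exact subproblems, the distance from the primal iterates to the solution set tends to zero whenever at most three constraints are degenerate. The number three is sharp: we construct a problem with four constraints on which the method, with unit regularization parameters, has a non-solution as a cluster point from every starting point. For any number of constraints, and also with inexact subproblems, the distance tends to zero in a weighted mean. This last result extends to inconsistent constraints, with the set of least violation in place of the feasible set.

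**Keywords:** Augmented Lagrangian method, Constraint qualification, Equilibrium problem, Proximal point method.

## 1 Introduction

Take $h=(h_1,\dots,h_m):\mathbb R^n\to\mathbb R^m$ with convex components, put $K=\{x:h(x)\le0\}$, and consider $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ with the following properties.

P1: $f$ vanishes on the diagonal.

P2: $f$ is convex in its second argument.

P3: $f$ is upper semicontinuous in its first argument.

A solution of the equilibrium problem $\mathrm{EP}(f,K)$ is a point $x\in K$ with $f(x,y)\ge0$ for every $y\in K$. We write $S(f,K)$ for the solution set.

Iusem and Nasri [6] extended the proximal Augmented Lagrangian method of Rockafellar [12], [14] to this problem, in an exact version (EALM) and an inexact one (IALEM). Their convergence theorem uses an undermonotonicity condition P4, a constraint qualification, and the following property.

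P4″: $\sum_\ell t_\ell f\big(x^\ell,\sum_k t_kx^k\big)\le0$ for every finite convex combination $\sum_k t_kx^k$.

When $K\neq\emptyset$, let us call $h_i$ *degenerate* if it vanishes identically on $K$. The constraint qualification of [6] says precisely that all degenerate constraints are affine. It provides Lagrange multipliers, and the method is then a proximal point method for a primal-dual problem which has solutions. A single non-affine degenerate constraint can destroy all multipliers, as with $f(x,y)=y-x$ and $h(x)=x^2$. We ask whether the primal iterates still find the equilibria.

We replace P4 and P4″ by the following assumption, which is a consequence of P4″ and also of monotonicity of $f$.

M: The diagonal subdifferential $U(x)=\partial f(x,\cdot)(x)$ is a monotone operator.

Assume P1–P3 and M, let $S=S(f,K)$ be non-empty and bounded, and let the regularization parameters $\gamma_j$ be bounded. The answer turns out to depend on the number of degenerate constraints.

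1. If at most three constraints are degenerate, then the iterates of EALM satisfy $\operatorname{dist}(x^j,S)\to0$, whatever $n$ and $m$ are (Theorem 4.2).
2. With four constraints this can fail for EALM with $\gamma_j=1$, from every starting point. In our example $f$ is affine in each argument, $K$ is compact, three constraints are affine and the fourth is continuously differentiable (Theorem 5.3).
3. For any number of constraints, and for IALEM too, the distance to $S$ tends to zero in a weighted mean. If $\inf\gamma_j>0$, it tends to zero along a set of iterations of density one (Theorem 3.2). This theorem also covers inconsistent constraints.

The closest earlier results concern convex optimization. Chiche and Gilbert [3] and Dai and Zhang [4] studied the classical Augmented Lagrangian method on infeasible problems. Andrews, Carpentier and Taylor [1] proved its convergence to the solutions of the closest feasible problem without multipliers, under a condition on recession directions. Rates for degenerate constraints are discussed in [8]. These works rest on the proximal minimization of a dual objective function, which a general equilibrium problem lacks. For variational inequalities there are also safeguarded methods (see, e.g., [7]), which modify the iteration by keeping the multiplier estimates bounded and allowing the penalty to grow. To our knowledge, the unmodified method has not been analyzed for monotone equilibrium problems or variational inequalities without multipliers.

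Section 2 recalls the algorithms and introduces a merit function. Sections 3, 4 and 5 contain, respectively, the convergence in the mean, the case of three degenerate constraints, and the counterexample. Section 6 comments on the scope of the results.

## 2 The methods and a merit function

We write $t_+=\max\{0,t\}$ and $t_-=\max\{0,-t\}$, componentwise for vectors.

**Algorithm IALEM** ([6])

1. Choose $\{\gamma_j\}\subset(0,\bar\gamma]$, $\sigma\in(0,1)$ and $(x^0,\lambda^0)\in\mathbb R^n\times\mathbb R^m_+$.
2. Put $P_j(x)=\frac{\gamma_j}2\|(\lambda^j+h(x)/\gamma_j)_+\|^2$. Find $\tilde x^j$ and $e^j$ such that $\tilde x^j$ solves the unconstrained equilibrium problem for
$$f(x,y)+\gamma_j\langle x-x^j,y-x\rangle+P_j(y)-P_j(x)-\langle e^j,y-x\rangle,$$
and
$$\|e^j\|\le\sigma\gamma_j\|\tilde x^j-x^j\|.\tag{1}$$
3. Set $\lambda^{j+1}=(\lambda^j+h(\tilde x^j)/\gamma_j)_+$ and $x^{j+1}=\tilde x^j-e^j/\gamma_j$.

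EALM is the case $e^j=0$. We omit the stopping test of [6], since the sequence can be continued as a constant one once that test is met. We put $z^j=(x^j,\lambda^j)$ and $t_k=\sum_{j<k}\gamma_j^{-1}$, so that $t_k\ge k/\bar\gamma$.

The next proposition is standard; see [5] for related results.

**Proposition 2.1.** *Assume P1–P3. Then $U$ has non-empty values and is locally bounded. P4″ implies M, and M implies that $U$ is maximal monotone.*

*Proof.* We have $u\in U(x)$ if and only if $\langle u,y-x\rangle\le f(x,y)$ for all $y$. The values are non-empty and convex by P2, and the graph is closed by P3. Local boundedness near $\bar x$ follows from P3 by letting $y-\bar x$ range over the coordinate vectors and their opposites.

If P4″ holds, $u\in U(x)$, $u'\in U(x')$ and $y=(x+x')/2$, then
$$\tfrac12\langle u-u',x'-x\rangle\le f(x,y)+f(x',y)\le0 .$$
Finally, let $(\bar x,\bar u)$ be monotonically related to the graph of $U$. Testing at $\bar x+td$ with $t\downarrow0$, we find for each $d$ some $u\in U(\bar x)$ with $\langle u-\bar u,d\rangle\ge0$. By separation, $\bar u\in U(\bar x)$. □

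**From now on we assume P1–P3 and M.** We use the standard calculus of maximal monotone operators [15, Chapter 12]. For a non-empty closed convex set $C$, the set $S(f,C)$ consists of the zeroes of the maximal monotone operator $U+N_C$, where $N_C$ is the normal cone. Hence
$$S(f,C)=\{x\in C:\langle u,x-y\rangle\le0\ \text{ for all } y\in C,\ u\in U(y)\}.\tag{2}$$
The operator
$$A(x,\lambda)=\Big(U(x)+\sum_i\lambda_i\partial h_i(x)\Big)\times\big(-h(x)+N_{\mathbb R^m_+}(\lambda)\big)$$
is maximal monotone too, and the primal part of any of its zeroes solves $\mathrm{EP}(f,K)$. For $a\in A(x,\lambda)$, $u\in U(y)$ and $\mu\ge0$, convexity and M give
$$\langle a,(x,\lambda)-(y,\mu)\rangle\ge\langle u,x-y\rangle+\langle\mu,h(x)\rangle-\langle\lambda,h(y)\rangle.\tag{3}$$
As in [6], the optimality condition of Step 2, together with Step 3, reads
$$\gamma_j(z^j-z^{j+1})\in A(\tilde x^j,\lambda^{j+1}).\tag{4}$$
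In particular, EALM is the proximal point method for $A$, and it is well defined for all $\gamma_j>0$.

To include inconsistent constraints, let $b$ be the element of least norm in the closure of the convex set $h(\mathbb R^n)+\mathbb R^m_+$, and put $\bar h=h-b$. Then
$$b\ge0,\qquad\langle b,\bar h(x)\rangle\ge0\quad\text{for all }x.\tag{5}$$
The set $K_b=\{x:\bar h(x)\le0\}$ consists of the minimizers of $\|h(\cdot)_+\|$. If $K\ne\emptyset$, then $b=0$ and $K_b=K$.

Suppose that $S=S(f,K_b)$ is non-empty and bounded, and fix a closed ball $B$ containing $S$ in its interior. Define the finite convex functions
$$G(x)=\sup\{\langle u,x-y\rangle:y\in K_b\cap B,\ u\in U(y)\},\qquad H(x)=\max_i\bar h_i(x)_+,$$
and $\Gamma=\max\{G,H\}$. Here $G$ is a restricted gap function, as in [10].

**Proposition 2.2.** *If $S$ is non-empty and bounded, then for each $\varepsilon>0$ there exists $C_\varepsilon>0$ such that, for all $x\in\mathbb R^n$,*
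$$\operatorname{dist}(x,S)\le\varepsilon+C_\varepsilon\Gamma(x),\tag{6}$$
$$G(x)+C_\varepsilon H(x)\ge-\varepsilon.\tag{7}$$

*Proof.* By (2), $G$ and $\Gamma$ vanish on $S$. If $x\in\operatorname{int}B$ and $\Gamma(x)=0$, then $x\in S(f,K_b\cap B)$ by (2). The normal cones to $K_b$ and $K_b\cap B$ at $x$ coincide, so $x\in S$. Thus the convex set $\{\Gamma=0\}$ meets $\operatorname{int}B$ exactly in the compact set $S$, and therefore equals $S$.

Let $\kappa>0$ be the minimum of $\Gamma$ on $\{\operatorname{dist}(\cdot,S)=\varepsilon\}$. By convexity, $\Gamma(x)\ge\kappa\operatorname{dist}(x,S)/\varepsilon$ whenever $\operatorname{dist}(x,S)\ge\varepsilon$. This proves (6).

Since $U$ is bounded on $B$, $G$ has a Lipschitz constant $L$. If $G(x)<0$, then $\Gamma(x)=H(x)$, and (6) gives $G(x)\ge-L\varepsilon-LC_\varepsilon H(x)$. Renaming the constants yields (7). □

## 3 Convergence of IALEM in the mean

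As in the analysis of infeasible optimization problems [3], [4], we subtract the drift from the multipliers. Put
$$\bar\lambda^j=\lambda^j-t_jb,\qquad D_j=(1-\sigma^2)\|\tilde x^j-x^j\|^2+\|\bar\lambda^{j+1}-\bar\lambda^j\|^2 .$$
Inequality (8) below is a shifted form of the estimate of Solodov and Svaiter [16]. Averaging such estimates is a standard device (see [9]).

**Proposition 3.1.** *For $y\in K_b$, $u\in U(y)$ and $\mu\ge0$, put $W_j=\|x^j-y\|^2+\|\bar\lambda^j-\mu\|^2$. Then the iterates of IALEM satisfy*
$$2\gamma_j^{-1}\big[\langle u,\tilde x^j-y\rangle+\langle\mu,\bar h(\tilde x^j)\rangle\big]+D_j\le W_j-W_{j+1}.\tag{8}$$
*If $S$ is non-empty and bounded, then $\sum_{j<k}\sqrt{D_j}=o(t_k)$.*

*Proof.* By Step 3,
$$\bar\lambda^{j+1}-\bar\lambda^j=\gamma_j^{-1}\bar h(\tilde x^j)+\pi^j,\qquad \pi^j\ge0,\quad\langle \pi^j,\lambda^{j+1}\rangle=0.\tag{9}$$
Together with (5), this gives
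$$\langle\bar\lambda^{j+1}-\mu,\bar\lambda^{j+1}-\bar\lambda^j\rangle\le\gamma_j^{-1}\langle\lambda^{j+1}-\mu,\bar h(\tilde x^j)\rangle .$$
From (4), M and $\bar h(y)\le0$ we get
$$\gamma_j^{-1}\big[\langle u,\tilde x^j-y\rangle+\langle\lambda^{j+1},\bar h(\tilde x^j)\rangle\big]\le\langle x^j-x^{j+1},\tilde x^j-y\rangle .$$
Twice the right hand side equals
$$\|x^j-y\|^2-\|x^{j+1}-y\|^2-\|\tilde x^j-x^j\|^2+\|e^j/\gamma_j\|^2 .$$
Adding the two inequalities and using (1), we obtain (8).

Let $\bar x^k=t_k^{-1}\sum_{j<k}\tilde x^j/\gamma_j$. Sum (8) over $j<k$ and apply Jensen's inequality. Then take the supremum over $y\in K_b\cap B$, $u\in U(y)$ and $\mu\geq0$ with $\sum_i\mu_i\le C_\varepsilon$. We get
$$2t_k\big[G(\bar x^k)+C_\varepsilon H(\bar x^k)\big]+\sum_{j<k}D_j\le C'_\varepsilon,$$
with $C'_\varepsilon$ independent of $k$. By (7), and since $\varepsilon$ is arbitrary, $\sum_{j<k}D_j=o(t_k)$. The Cauchy–Schwarz inequality and $k\le\bar\gamma t_k$ complete the proof. □

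**Theorem 3.2.** *Assume P1–P3 and M, and let $S=S(f,K_b)$ be non-empty and bounded. Then the iterates of IALEM satisfy*
$$\lim_{k\to\infty}\frac1{t_k}\sum_{j<k}\gamma_j^{-1}\operatorname{dist}(\tilde x^j,S)=0 .$$
*If moreover $\inf_j\gamma_j>0$, then $\operatorname{dist}(x^j,S)\to0$ along a set of indices of density one.*

*Proof.* By (9), $\gamma_j^{-1}H(\tilde x^j)\le\sqrt{D_j}$. Put $Q_j=\|x^j\|^2+\|\bar\lambda^j\|^2$. For $\mu=0$, the right hand side of (8) is $Q_j-Q_{j+1}+2\langle y,x^{j+1}-x^j\rangle$. Since $\|x^{j+1}-x^j\|\le2\|\tilde x^j-x^j\|$, there is a constant $C$ with
$$2\gamma_j^{-1}G(\tilde x^j)\le Q_j-Q_{j+1}+C\sqrt{D_j}.$$
By (7), $\Gamma\le G+(C_\varepsilon+1)H+\varepsilon$. Proposition 3.1 therefore gives $\sum_{j<k}\gamma_j^{-1}\Gamma(\tilde x^j)=o(t_k)$, and the first statement follows from (6).

If $\inf\gamma_j>0$, then $t_k=O(k)$, so both $\operatorname{dist}(\tilde x^j,S)$ and $\|\tilde x^j-x^j\|$ tend to zero in Cesàro mean. Hence so does $\operatorname{dist}(x^j,S)$. A non-negative sequence with this property tends to zero along a set of density one. □

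## 4 Convergence of EALM with at most three degenerate constraints

The core of the argument is a geometric property of proximal sequences. Roughly speaking, a fast trajectory that stays confined for a long time must rotate, and rotation needs two free directions. Among the multipliers of the degenerate constraints, one direction is unavailable because the motion along it is monotone. A second one is unavailable because the norm of the iterates can grow only slowly. With three such multipliers, only one direction remains.

**Proposition 4.1.** *Let $\{z^j\}$ be a sequence in a Euclidean space and let $\{\gamma_j\}\subset(0,\bar\gamma]$. For $j\ge1$ put $v^j=\gamma_{j-1}(z^j-z^{j-1})$ and $r_j=\|v^j\|$. Let $d$ be a unit vector and let $\Pi\subset d^\perp$ be a subspace of dimension at most two. Write $z^j=\Lambda_jd+w^j$ with $w^j\perp d$, and let $\xi^j$ be the component of $w^j$ orthogonal to $\Pi$. Assume that*

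*i) $\langle v^i-v^j,z^i-z^j\rangle\le0$ for all $i,j\ge1$, and $\liminf r_j=0$,*

*ii) $\limsup\langle v^j,z^j\rangle\le0$,*

*iii) $\{\Lambda_j\}$ is non-negative and non-decreasing,*

*iv) $\|\xi^j\|\le C(1+r_j\|w^j\|)$ for some $C$ and all $j\geq 1$.*

*Then $r_j\|w^j\|\to0$.*

*Proof.* Taking $i=j+1$ in (i) gives the classical estimate (cf. [2])
$$r_{j+1}^2+\|v^{j+1}-v^j\|^2\le r_j^2,\tag{10}$$
so that $r_j$ decreases to $0$.

Let $z(t)$ be the piecewise affine curve with $z(t_j)=z^j$, and define $\Lambda(t)$, $w(t)$, $\xi(t)$ accordingly. We call the $t_j$ nodes. On $(t_{j-1},t_j)$ we have $\dot z=v^j$ and $z=z^j-\vartheta\dot z$, where $\vartheta(t)=t_j-t\geq 0$. In particular $\langle\dot z,z\rangle\le\langle v^j,z^j\rangle$ there.

*Step 1: choice of scales.* Suppose that $r_j\|w^j\|\ge c>0$ for infinitely many $j$. For each such $j$, let $k$ maximize $r_i\|w^i\|^2$ over $1\le i\le j$, and put $s=r_k$ and $R=\|w^k\|$. All asymptotic statements below refer to $j\to\infty$ along these indices, and inequalities are claimed for large $j$.

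We have $sR^2\ge c^2/r_j\to\infty$ and $s\ge r_j$. Hence
$$k\to\infty,\qquad R\to\infty,\qquad s\to0,\qquad sR\ge c .$$
Moreover,
$$r_i\ge s,\qquad r_i\|w^i\|^2\le sR^2,\qquad\|w^i\|\le R\qquad(1\le i\le k).\tag{11}$$

Fix $\varepsilon=1/1200$, and let $\tau$ be the first time at which $\|w(\tau)\|=\varepsilon R$. Then $\tau\to\infty$. By (ii) we can choose $\eta>0$, with $\eta\to0$, such that $\langle\dot z,z\rangle\le\eta$ after time $\tau$. Put $N=R^2/\sqrt\eta$, so that $R^2=o(N)$ and $\eta N=o(R^2)$.

For $\tau\le t\le t'$, (iii) gives
$$\|w(t')\|^2\le\|z(t')-\Lambda(t)d\|^2\le\|z(t')\|^2-\Lambda(t)^2\le\|w(t)\|^2+2\eta(t'-t).\tag{12}$$
Thus $\|z-\Lambda(\tau)d\|\le2\varepsilon R$ on $[\tau,\tau+2N]$, and consequently $\tau+2N<t_k$. From (11) and (12) we also get
$$\|z(t')-z(t)\|\le3R\qquad\text{if }\tau\le t\le t'\le\min\{t+N,t_k\}.\tag{13}$$
Let $\mathbb E$ denote the average over a window $[t,t+N]\subset[\tau,t_k]$. By (13), uniformly over these windows,
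$$\|\mathbb E\dot z\|\le3R/N=o(s).\tag{14}$$

*Step 2: the variance over a window does not increase.* Write $\operatorname{Cov}(X,Y)=\mathbb E\langle X,Y\rangle-\langle\mathbb EX,\mathbb EY\rangle$, and let $V(t)=\operatorname{Cov}(z,z)$ for the window starting at $t$. The function $z+\vartheta\dot z$ equals $z^i$ on $(t_{i-1},t_i)$. Averaging (i) over pairs of times therefore gives $\operatorname{Cov}(\dot z,z+\vartheta\dot z)\le0$. Hence
$$\dot V=2\operatorname{Cov}(\dot z,z)\le-2\operatorname{Cov}(\dot z,\vartheta\dot z)\le\mathbb E\big[\vartheta\,(\|\mathbb E\dot z\|^2-\|\dot z\|^2)\big]\le0,$$
where the last inequality uses (11) and (14).

From now on the window is $I=[t_k-N,t_k]$. We have shown that
$$\mathbb E\|z-\mathbb Ez\|^2\le V(\tau)\le4\varepsilon^2R^2.\tag{15}$$

*Step 3: on $I$ the velocity is nearly parallel to one line.* By (12), $\|w\|\ge(1-o(1))R$ on $[t_k-2N,t_k]$. At the nodes $t_i$ of this interval, (11) and (iv) then give
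$$s\le r_i\le2s,\qquad\|\xi^i\|=O(sR).$$
By (14), the window $[t_k-2N,t_k-N]$ contains a node. Therefore $s\le\|\dot z\|\le2s$ and $\|\xi\|=O(sR)$ throughout $I$. We estimate three components of $\dot z$.

First, by (iii) and (14), $\mathbb E|\langle\dot z,d\rangle|=\langle\mathbb E\dot z,d\rangle=o(s)$.

Second, $I$ contains at most $\bar\gamma N+1$ nodes. By (10) and the Cauchy–Schwarz inequality, the total variation of $\dot z$ on $I$ is at most $2s\sqrt{\bar\gamma N+1}$. Integrating by parts,
$$\int_I\|\dot\xi\|^2\le\max_I\|\xi\|\,\big(4s+2s\sqrt{\bar\gamma N+1}\big)=O(s^2R\sqrt N)=o(s^2N).$$
Hence $\mathbb E\|\dot\xi\|=o(s)$.

Third, let $q=\mathbb E(w-\xi)\in\Pi$. By (15) and the bound on $\xi$, we have $\mathbb E\|w-q\|\le3\varepsilon R$, and so $R/2\le\|q\|\le R$. Since $\langle\dot z,w\rangle=\langle\dot z,z\rangle-\Lambda\dot\Lambda\le\eta$, we get
$$\langle\dot z,q\rangle\le\eta+2s\|w-q\| .$$
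As $\eta=o(sR)$, it follows that $\mathbb E\langle\dot z,q\rangle_+\le7\varepsilon sR$. Using (14) again,
$$\mathbb E|\langle\dot z,q\rangle|=2\,\mathbb E\langle\dot z,q\rangle_+-\langle\mathbb E\dot z,q\rangle\le15\varepsilon sR .$$

The subspace $L=\Pi\cap q^\perp$ has dimension at most one. Let $P$ be the orthogonal projection onto $L^\perp$. The three estimates give
$$\mathbb E\|P\dot z\|\le31\varepsilon s\le s/36.\tag{16}$$

*Step 4: a nearly one-dimensional motion cannot reverse.* We use the argument of Riesz's rising sun lemma. Consider on $I$ the piecewise affine function
$$t\mapsto\int_{t_k-N}^t\big(\|P\dot z\|-s/18\big).$$
Its slope is at least $-s/18$, and by (16) its final value is at most $-sN/36$. Its last minimizer is therefore a node $t_l\ge t_k-N/2$, and
$$\int_t^{t_l}\|P\dot z\|\le\frac s{18}(t_l-t)\qquad(t\in I,\ t\le t_l).\tag{17}$$
In particular $\|Pv^l\|\le s/18$, so there is a unit vector $d'$ spanning $L$ with $\langle v^l,d'\rangle\ge17s/18$.

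We claim that $\langle v^i,d'\rangle\ge s/2$ for all nodes $t_i\in I$ with $i\le l$, and we argue by backward induction. Suppose that this holds for $i+1,\dots,l$. Put $y=z^l-z^i$ and $\alpha=\langle y,d'\rangle$. Then $\alpha\ge s(t_l-t_i)/2$, and (17) gives $\|Py\|\le\alpha/9$. By (i),
$$0\le\langle v^i-v^l,y\rangle\le\alpha\langle v^i-v^l,d'\rangle+4s\alpha/9 .$$
Hence $\langle v^i,d'\rangle\ge17s/18-4s/9=s/2$, which proves the claim.

It follows that $\|z(t_l)-z(t_k-N)\|\ge sN/4$. This contradicts (13), because $sN/R\ge c/\sqrt\eta\to\infty$. □

**Theorem 4.2.** *Assume that*

*i) $f$ satisfies P1–P3 and M,*

*ii) $S=S(f,K)$ is non-empty and bounded,*

*iii) at most three of the functions $h_i$ vanish identically on $K$.*

*Then, for every starting point and every bounded sequence of positive parameters $\gamma_j$, the iterates of EALM satisfy $\operatorname{dist}(x^j,S)\to0$.*

*Proof.* Here $b=0$. We use the notation of Proposition 4.1 and verify its hypotheses. The letter $C$ denotes constants independent of $j$.

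By (4), $-v^j\in A(z^j)$. By Proposition 3.1, $\sum_{j<k}r_{j+1}/\gamma_j=o(t_k)$. Thus hypothesis (i) of Proposition 4.1 holds, and $r_j\to0$ by (10).

Put $\beta_j=-\langle v^j,z^j\rangle$. For $y\in K$ and $u\in U(y)$, (3) with $\mu=0$ gives
$$\langle u,x^j-y\rangle+\sum_i\lambda_i^j|h_i(y)|\le\beta_j+r_j\|y\|.\tag{18}$$
From (18) and (9),
$$G(x^j)\le\beta_j+Cr_j,\qquad H(x^j)\le r_j.\tag{19}$$
By (7), $\liminf\beta_j\ge0$, which is hypothesis (ii) of Proposition 4.1.

Averaging finitely many points of $K$, we find $y^\circ\in K$ at which all non-degenerate constraints are negative. By (6) and (19), $\|x^j\|\le C(1+(\beta_j)_+)$. Then (18) with $y=y^\circ$ yields
$$\|x^j\|+\sum_{i\ \text{non-degenerate}}\lambda^j_i\le C\big(1+(\beta_j)_+\big).\tag{20}$$

If no constraint is degenerate, then (20) and $\beta_j\le r_j\|z^j\|$ show that $\{z^j\}$ is bounded, and so $\beta_j\to0$.

Otherwise the system $h(x)<0$ has no solution. By the theorem of the alternative [11, Theorem 21.1], there is a unit vector $\alpha\ge0$ with $\langle\alpha,h(x)\rangle\ge0$ for all $x$. Evaluating at $y^\circ$ shows that $\alpha$ is supported on the degenerate indices. Take $d=(0,\alpha)$, and let $\Pi$ consist of the vectors $(0,\mu)$ with $\mu\perp\alpha$ and $\mu$ supported on the degenerate indices. Then $\dim\Pi\le2$. Furthermore,
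$$\Lambda_j=\langle\alpha,\lambda^j\rangle\ge0,\qquad\langle v^j,d\rangle\ge\langle\alpha,h(x^j)\rangle\ge0 .$$
This gives hypothesis (iii) of Proposition 4.1, and also $\beta_j\le-\langle v^j,w^j\rangle\le r_j\|w^j\|$. The vector $\xi^j$ consists of $x^j$ and the multipliers of the non-degenerate constraints, so (20) gives hypothesis (iv). By Proposition 4.1, $\beta_j\to0$.

In both cases (19) gives $\Gamma(x^j)\to0$, and (6) completes the proof. □

In particular, under assumptions (i) and (ii) of Theorem 4.2, EALM needs no constraint qualification when $m\le3$.

## 5 A counterexample with four constraints

The notation of this section is independent of that of Section 4. We identify $\mathbb R^2$ with $\mathbb C$, and write
$$x=(w,p,q,u,v)\in\mathbb R^3\times\mathbb C^2=\mathbb R^7 .$$
Define
$$T(x)=(-1,1,0,0,iv),\qquad f(x,y)=\langle T(x),y-x\rangle.\tag{21}$$
This bifunction is affine in each argument and satisfies $f(x,y)+f(y,x)=0$. It has all the properties required in [6], and $U=T$.

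For a convex function $g:\mathbb R^7\to\mathbb R$, consider the four constraints
$$g(x)\le0,\qquad q\le0,\qquad\operatorname{Re}u\le0,\qquad\operatorname{Im}u\le0,\tag{22}$$
with multipliers $(\Lambda,\mu,\nu)\in\mathbb R^2\times\mathbb C$. Let $A_g$ be the corresponding operator $A$. EALM with $\gamma_j=1$ iterates the nonexpansive map $J_g=(I+A_g)^{-1}$. Put $x^\flat=(0,1,0,0,0)$, and let $\Sigma$ be the segment $[0,x^\flat]$.

**Proposition 5.1.**

*i) If $\hat z^{j-1}-\hat z^j+\Delta^j\in A_g(\hat z^j)$ for $1\le j\le k$, then for every $z$,*
$$\|J_g^kz-\hat z^k\|\le\|z-\hat z^0\|+\sum_{j=1}^k\|\Delta^j\| .$$

*ii) If $g_l$ is convex and $|g_l-g|\le\varepsilon_l(1+\|\cdot\|)$ with $\varepsilon_l\to0$, then $J_{g_l}^kz\to J_g^kz$ for all $z$ and $k$.*

*Proof.* Item (i) follows from $\hat z^j=J_g(\hat z^{j-1}+\Delta^j)$ and nonexpansiveness.

For (ii), apply (3) to each of the points $z'=J_gz$ and $z_l=J_{g_l}z$, tested at the other one, and add. The terms involving $T$ and the affine constraints cancel, leaving
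$$\|z'-z_l\|^2\le\Lambda_l(g_l-g)(x')+\Lambda'(g-g_l)(x_l)\le2\varepsilon_l(1+\|z'\|)(1+\|z_l\|).$$
Hence $z_l\to z'$. The statement for $k$ steps follows by induction and nonexpansiveness. □

The next proposition produces one late excursion to $x^\flat$ by an arbitrarily small change of $g$. The multiplier $\nu$ will rotate, while $\Lambda$ and $\mu$ increase slowly. The coordinate $p$ stays at zero until $\mu+\operatorname{Re}\nu$ reaches a threshold. Because of the rotation, the threshold is crossed fast enough to push $p$ up to one.

**Proposition 5.2.** *Let $g\ge0$ be convex and vanish on a neighborhood of $\Sigma$. Fix $z^0$, $\kappa\in(0,1)$ and $N\in\mathbb N$. Then there exist an index $k'>N$ and a smooth, convex, $\kappa$-Lipschitz function $\varphi\ge0$, vanishing on a neighborhood of $\Sigma$, such that the primal part of $J^{k'}_{g+\varphi}z^0$ is at distance less than $\kappa$ from $x^\flat$.*

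*Proof.* Choose $\eta\in(0,1)$ such that $g$ vanishes at all points within distance $3\eta$ of $\Sigma$. Put $a=\kappa/4$ and $\beta=\eta a^2/2$. Let $L\ge2$ be a large number, whose size will depend only on $\beta$ and $\kappa$, and put
$$\rho=L^6,\qquad R=100\rho/\kappa .$$
Let $D\subset\mathbb C$ be the closed disc with center $3\rho(1+i)$ and radius $2\rho$. It lies in the positive quadrant, and its support function $s_D$ is $7\rho$-Lipschitz.

*Step 1: an auxiliary problem with multipliers.* Define
$$E_0(x)=w-2\eta+2p_-+s_D(-u),\qquad\varphi_0=\max\{E_0/R,\ a\,q_-\}.$$
The point $x^*=(2\eta,0,0,0,0)$, with multipliers $(R,0,\nu)$ for any $\nu\in D$, is a zero of $A_{g+\varphi_0}$. The proximal point method for a maximal monotone operator with zeroes converges to one of them [13]. So $J^j_{g+\varphi_0}z^0$ converges to a zero $z^*$.

The primal part $(w,p,q,u,v)$ of $z^*$ solves the equilibrium problem. Testing it against the feasible points $(2\eta,0,0,0,v')$ with $|v'|\le\eta$ gives $w-2\eta\ge p+\eta|v|$. Feasibility gives $q=0$, $E_0\le0$ and $s_D(-u)\ge3\rho|u|$. Consequently
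$$|p|+\eta|v|+3\rho|u|\le0,$$
and the primal part is $x^*$. Since $g$ vanishes near $x^*$, the subdifferential formula for a maximum shows that the multipliers of $z^*$ satisfy
$$\Lambda^*\ge R,\qquad0\le\mu^*\le a(\Lambda^*-R),\qquad\nu^*\in D.\tag{23}$$
Choose a circle of radius $\rho$ which passes through $\nu^*$ and lies in $D$. Call its center $\nu_c$, and write $\nu^*=\nu_c+\rho e^{i\psi}$.

*Step 2: the perturbation.* For a large integer $l$, put $\tau=2\pi l-\psi-1/L$, and define $\delta,\omega,\varepsilon,R'$ by
$$\frac1\delta=\mu^*+\operatorname{Re}\nu_c+\rho\cos\frac1L+L^4\tau,\qquad\omega=\frac{\beta\delta}{L^4},\qquad\varepsilon=\sqrt\omega,\qquad R'=R+\frac2{a\delta}.$$
All limits below are taken as $l\to\infty$ with $L$ fixed, so that $\delta,\omega,\varepsilon\to0$. Define
$$X(x)=u-\varepsilon(v-i\varepsilon\nu_c)+\delta p,\qquad Y(x)=q-\beta\delta+\delta p,$$
$$E=w-2\eta+2p_-+s_D(-X),\qquad\varphi_\delta=\max\Big\{0,\ \frac ER,\ \frac{E+\eta+2Y_-/\delta}{R'}\Big\}.$$
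The function $\varphi_\delta$ is convex. Since $2/(\delta R')\to a$, we have
$$|\varphi_\delta-\varphi_0|\le o(1)(1+\|\cdot\|).\tag{24}$$
For large $l$, its Lipschitz constant is at most $20\rho/R+2a<\kappa$. On $\Sigma$ we have $E\to-2\eta$ uniformly and $2Y_-/\delta\le2\beta<\eta/2$. Thus $\varphi_\delta$ vanishes on a neighborhood of $\Sigma$ for large $l$.

*Step 3: crossing the threshold.* For $t\ge0$ put
$$\zeta(t)=\rho e^{i(\omega t+\psi)},\qquad F(t)=\delta\big(\mu^*+\beta\delta t+\operatorname{Re}(\nu_c+\zeta(t))\big)-1,$$
and let $\bar t=\tau/\omega$. Then $F\ge-1$, and $F(\bar t)=0$ by the choice of $\delta$.

The function $F$ increases on $[\bar t-1/\omega,\bar t]$. For $t\le\bar t-1/\omega$ we have
$$F(t)/\delta\le\rho\big(1-\cos(1/L)\big)-L^4<0 .$$
Hence $F\le0$ on $[0,\bar t]$. On $[\bar t,\bar t+1/(2L\omega)]$,
$$\beta L\delta^2/4\le\delta\rho\omega\sin\frac1{2L}\le F'\le2\beta L^2\delta^2.\tag{25}$$

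Define $p_0=0$ and $p_j=(p_{j-1}+F(j))_+$. Then $p_j=0$ for $j\le\bar t$. Put $M=4/(\delta\sqrt{\beta L})$. If $L$ is large, then $M+1\le1/(2L\omega)$, and by (25) the sum of $F(j)$ over $\bar t<j\le\bar t+M+1$ is at least $\beta L\delta^2M^2/8=2$.

So there is a first index $k$ with $p_k\ge1$, and $\bar t<k\le\bar t+M+1$. Up to this index $p_j$ is non-decreasing, and its increments are $o(1)$ by (25). Therefore
$$p_k\to1,\qquad\beta\delta^2k\to1,\qquad\delta\sum_{j\le k}p_j\le\frac5{\sqrt{\beta L}}\ \text{ for large }l.\tag{26}$$

*Step 4: an approximate orbit.* Put
$$\bar g=\frac\eta{R'-R},\qquad\chi=\frac{\varepsilon}{e^{-i\omega}-1-i}.$$
For $0\le j\le k$, define $\hat z^j=(\hat x^j,\Lambda_j,\mu_j,\nu_j)$, with $\hat x^j=(w_j,p_j,q_j,u_j,v_j)$, by
$$w_j=2\eta+R\bar g,\qquad q_j=\beta\delta-\delta p_j,\qquad u_j=\varepsilon\chi\zeta(j)-\delta p_j,\qquad v_j=i\varepsilon\nu_c+\chi\zeta(j),$$
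$$\Lambda_j=\Lambda^*+j\bar g,\qquad\mu_j=\mu^*+j\beta\delta,\qquad\nu_j=\nu_c+\zeta(j).$$
Then $\hat z^0\to z^*$ and $\hat x^k\to x^\flat$. For large $l$, every $\hat x^j$ lies within distance $3\eta$ of $\Sigma$, so that $g(\hat x^j)=0$ and $0\in\partial g(\hat x^j)$.

At $\hat x^j$ we have $X=Y=0$, and the last two entries in the definition of $\varphi_\delta$ both equal $\bar g$. Write $\Lambda_j=(1-\vartheta_j)R+\vartheta_jR'$, that is,
$$2\vartheta_j/\delta=a(\Lambda^*-R)+j\beta\delta .$$
By (23) and (26), $\vartheta_j\in[0,1]$ for large $l$, and $0\le\mu_j\le2\vartheta_j/\delta$. Hence, at $\hat x^j$, the set $\Lambda_j\partial\varphi_\delta$ contains $\partial E+(2\vartheta_j/\delta)\,\partial (Y_-)$.

The number $\alpha_j=p_j-p_{j-1}-F(j)$ lies in $[0,1]$ and vanishes if $p_j>0$. Since also $\nu_j\in D$, the last set contains the vector
$$\big(1,\ -\alpha_j-\delta(\operatorname{Re}\nu_j+\mu_j),\ -\mu_j,\ -\nu_j,\ \varepsilon\nu_j\big).$$
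Add to it $T(\hat x^j)+(0,0,\mu_j,\nu_j,0)$, and note that $iv_j+\varepsilon\nu_j=v_{j-1}-v_j$ by the choice of $\chi$. For $1\le j\le k$ we obtain
$$\big(0,\ p_{j-1}-p_j,\ 0,\ 0,\ v_{j-1}-v_j;\ -\bar g,\ -q_j,\ -u_j\big)\in A_{g+\varphi_\delta}(\hat z^j).$$
This vector equals $\hat z^{j-1}-\hat z^j+\Delta^j$, where
$$\Delta^j=\big(0,\ 0,\ q_j-q_{j-1},\ u_j-u_{j-1},\ 0;\ 0,\ \delta p_j,\ (1-e^{-i\omega}-\varepsilon\chi)\zeta(j)+\delta p_j\big).$$
Both $\varepsilon\chi$ and $1-e^{-i\omega}$ are $i\omega+O(\omega^2)$, and $0\le p_j-p_{j-1}\le p_j$. Hence $\|\Delta^j\|\le C_0(\rho\omega^2+\delta p_j)$ with an absolute constant $C_0$. By (26), for large $l$,
$$\sum_{j=1}^k\|\Delta^j\|\le C_0\Big(\frac{2\beta}{L^2}+\frac5{\sqrt{\beta L}}\Big)<\frac\kappa4,\tag{27}$$
provided that $L$ was chosen large enough.

*Step 5: comparison with the true orbit.* Fix $N'>N$ such that $\|J^{N'}_{g+\varphi_0}z^0-z^*\|<\kappa/4$. By (24) and Proposition 5.1(ii), for large $l$,
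$$\|J^{N'}_{g+\varphi_\delta}z^0-\hat z^0\|<\kappa/4 .$$
Fix such an $l$ for which also $\|\hat x^k-x^\flat\|<\kappa/4$, and put $k'=N'+k$. By (27) and Proposition 5.1(i), the primal part of $J^{k'}_{g+\varphi_\delta}z^0$ is within $3\kappa/4$ of $x^\flat$.

Finally, let $\varphi$ be the convolution of $\varphi_\delta$ with a smooth probability density supported in a small ball around $0$. It is convex, non-negative and $\kappa$-Lipschitz. If the ball is small enough, then $\varphi$ vanishes near $\Sigma$, and Proposition 5.1(ii) gives the required estimate. □

**Theorem 5.3.** *Let $f$ be given by (21). There exists a continuously differentiable convex function $g$ such that*

*i) the set $K$ defined by (22) is compact, and $S(f,K)\ne\emptyset$,*

*ii) $x^\flat\notin S(f,K)$,*

*iii) for every starting point, $x^\flat$ is a cluster point of the primal sequence generated by EALM with $\gamma_j=1$.*

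*Proof.* Let $\{z_l\}$ be a sequence in $\mathbb R^7\times\mathbb R^4_+$ all of whose tails are dense, and put $g_0(x)=(\|x\|-2)_+^2$. We define $g_l$, $k_l$ and $\varepsilon_l>0$ inductively.

Apply Proposition 5.2 to $g_{l-1}$ with $z^0=z_l$, $N=l$ and
$$\kappa=\kappa_l=2^{-l}\min\{1,\varepsilon_1,\dots,\varepsilon_{l-1}\}.$$
It provides a function $\varphi^{(l)}$ and an index $k_l>l$. Put $g_l=g_{l-1}+\varphi^{(l)}$. By Proposition 5.1(ii), there is $\varepsilon_l>0$ such that the primal part of $J_g^{k_l}z_l$ lies within $2^{-l}$ of $x^\flat$ for every convex $g$ with $|g-g_l|\le\varepsilon_l(1+\|\cdot\|)$.

Let $g=g_0+\sum_l\varphi^{(l)}$. Since $\varphi^{(l)}(0)=0$ and $\|\nabla\varphi^{(l)}\|\le\kappa_l$, this function is convex and continuously differentiable, and $|g-g_l|\le\varepsilon_l\|\cdot\|$ for all $l$.

The set $K$ is compact and contains $0$, so $S(f,K)\ne\emptyset$ by the Hartman–Stampacchia theorem. Since $f(x^\flat,0)=-1$, the point $x^\flat$ is not a solution.

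Given any starting point $z^0$, nonexpansiveness gives
$$\|x^{k_l}-x^\flat\|\le2^{-l}+\|z^0-z_l\| .$$
The right hand side tends to zero along a subsequence, which proves (iii). □

## 6 Final remarks

By Theorem 4.2, all four constraints in Theorem 5.3 are degenerate. Thus, although [6] allows any number of affine degenerate constraints, three of them together with a single non-affine one suffice for failure. By Theorem 3.2, the excursions to $x^\flat$ occupy a set of iterations of density zero.

The error criterion (1) of [6] involves only the primal displacement, and this matters for inconsistent constraints. Theorem 3.2 becomes false under the more permissive criterion
$$\|e^j\|\le\sigma\gamma_j\|(\tilde x^j-x^j,\lambda^{j+1}-\lambda^j)\|,$$
which results from applying [16] directly to $A$. Take $n=m=1$, $f(x,y)=x(y-x)$, $h\equiv1$ and $\gamma_j=1$, so that $S=\{0\}$. If $0<|x^0|\le\sigma/3$, that criterion accepts $\tilde x^j=2x^j$ and $e^j=3x^j$, and then $x^{j+1}=-x^j$ for all $j$.

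Theorem 4.2 gives convergence of $\{x^j\}$ when the solution is unique. In general it asserts only that the distance to the solution set tends to zero. Its proof uses exact subproblems, and we do not know whether it holds for IALEM. We also do not know whether the function $g$ in Theorem 5.3 can be chosen to be a polynomial.

## References

[1] Andrews, R., Carpentier, J., Taylor, A. Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms. arXiv:2506.22428.

[2] Brézis, H., Lions, P.-L. Produits infinis de résolvantes. *Israel Journal of Mathematics* **29** (1978) 329-345.

[3] Chiche, A., Gilbert, J.Ch. How the augmented Lagrangian algorithm can deal with an infeasible convex quadratic optimization problem. *Journal of Convex Analysis* **23** (2016) 425-459.

[4] Dai, Y.-H., Zhang, L. The augmented Lagrangian method can approximately solve convex optimization with least constraint violation. arXiv:2111.06194.

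[5] Iusem, A.N. On the maximal monotonicity of diagonal subdifferential operators. *Journal of Convex Analysis* **18** (2011) 489-503.

[6] Iusem, A.N., Nasri, M. Augmented Lagrangian methods for equilibrium problems. Preprint (2007). See also: Augmented Lagrangian methods for variational inequality problems. *RAIRO Operations Research* **44** (2010) 5-25.

[7] Kanzow, C., Steck, D. On error bounds and multiplier methods for variational problems in Banach spaces. arXiv:1807.04034.

[8] Lu, X., Su, C., Tan, Z. Essential multiplier methods for degenerate convex constraint representations. arXiv:2612.42148.

[9] Monteiro, R.D.C., Svaiter, B.F. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM Journal on Optimization* **20** (2010) 2755-2787.

[10] Nesterov, Yu. Dual extrapolation and its applications to solving variational inequalities and related problems. *Mathematical Programming* **109** (2007) 319-344.

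[11] Rockafellar, R.T. *Convex Analysis*. Princeton University Press, Princeton (1970).

[12] Rockafellar, R.T. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Mathematics of Operations Research* **1** (1976) 97-116.

[13] Rockafellar, R.T. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization* **14** (1976) 877-898.

[14] Rockafellar, R.T. Monotone operators and augmented Lagrangian methods in nonlinear programming. In *Nonlinear Programming 3*. Academic Press, New York (1978) 1-25.

[15] Rockafellar, R.T., Wets, R.J.-B. *Variational Analysis*. Springer, Berlin (1998).

[16] Solodov, M.V., Svaiter, B.F. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Analysis* **7** (1999) 323-345.
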